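# The Adaptive τ-Lasso with a Non-Sparse Pilot: Sharp Limits on Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive τ-Lasso of Mozafari-Majd and Koivunen stays bounded when a fixed fraction of the $n$ observations is replaced, whatever the number $p$ of predictors. It is implemented with an S-Ridge pilot so that relevant variables are not discarded early. We show that, with such a pilot, boundedness cannot be strengthened to a guarantee that relevant variables survive. For every orthogonally equivariant pilot, of order $n^2/p$ altered observations set all relevant coefficients exactly to zero, however strong they are and however the method is tuned. For independent Gaussian predictors and $p/n\to\infty$, the best possible threshold is $(2/\pi)R^2n^2/p$, where $R^2$ is the fraction of variance that the targeted variables explain. An explicit pilot attains it. The same threshold holds in a minimax sense for all estimators of the direction of the regression vector, and we find the exact minimax correlation below it. For the S-Ridge, one wrong cell suffices once $p$ exceeds about $n^2$. For $\ell_q$-penalized pilots the threshold has order $n^{1+q^*/2}/p$, with $q^*$ the conjugate exponent. A τ-Lasso pilot, in contrast, protects strong variables against a fixed fraction of outliers.

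## I. Introduction

Sparse regression with more predictors than observations is often carried out in two stages. A pilot estimate ranks the variables, and a weighted Lasso then penalizes each one according to the size of its pilot coefficient [2]. A variable whose pilot coefficient is zero cannot return.

When the data contain outliers and high-leverage points, both stages must be robust. Mozafari-Majd and Koivunen [1] use the τ-scale of Yohai and Zamar [3] as the loss. They prove the oracle property for fixed $p$. With a τ-Lasso pilot, they also prove a breakdown point of about $\delta$ for every $p$, where $\delta$ is a tuning constant. Their implementation uses the S-Ridge [4] as pilot, because it is robust and its estimates are not sparse. Adaptive PENSE [5] makes the same choice.

A high breakdown point prevents the estimate from diverging. It does not prevent the estimate from vanishing on the variables that matter. This paper determines how many outliers that takes. The contributions are as follows.

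- We prove a deterministic bound, typically of order $n^2/p$, for all orthogonally equivariant pilots. The contamination changes no response and no inner product between observations (Theorem 1).
- We find the sharp constant $2/\pi$ for Gaussian predictors and a pilot that attains it (Theorem 2).
- We give the exact minimax trade-off between contamination and correlation with the true direction, over all estimators (Theorem 3).
- We show that the S-Ridge fails under contamination chosen without looking at the data, and we find the exact order of the threshold for every $\ell_q$ penalty with $1<q\le2$ (Theorems 4 and 5).
- We show that the threshold is sharp for the final estimator too, and that a sparse pilot escapes it (Theorem 6).

### A. Related work

- The breakdown guarantees for penalized robust estimators in [1], [5]–[7] concern divergence and do not deteriorate with $p$. Our results are compatible with them.
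- Werner [8] defined the variable selection breakdown point, which our criterion follows. His general upper bound overwrites entire columns, so it alters all $n$ observations.
- Kepplinger [5] observed that an extreme value in an *irrelevant* predictor gives it a tiny preliminary coefficient, which helps to remove it. Theorem 4 shows that in high dimensions this also happens to arbitrarily strong predictors.
- Equivariance is a classical source of limits on robustness [9], [10], and rotation invariance is known to be costly in sparse problems [11]. We are not aware of an earlier bound of order $n/p$ on the tolerable fraction of outliers under orthogonal equivariance.
- Testing a Gaussian mean of norm $a$ tolerates an adversarial fraction of about $a^2\sqrt{n/p}$, up to logarithms [12]. Theorem 3 concerns the direction of a regression signal. There the fraction is $(2/\pi)R^2n/p$, with an exact constant.
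- Our optimal pilot combines two known devices, spectral filtering [13] and Huber's score function [14].

### B. Organization

Sections II and III give the notation and the model, and Section IV defines the estimators. Section V treats equivariant pilots and the minimax bound. Section VI treats penalized pilots and the second stage. Section VII concludes. All proofs are in the Supplemental Material.

## II. Notation

A dataset is $Z=(y,X)$ with $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$. The rows of $X$ are $x_i^T$, and $K=XX^T$ is the Gram matrix. We write $X_J$ for the columns in $J$ and $X_{[S]}$ for the rows in $S$. The set $\mathcal Z_m$ consists of all datasets that differ from $Z$ in at most $m$ rows.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma_{\min}(W)=\min_{\|a\|=1}\|W^Ta\|$. When $X_{J^c}$ has full row rank, we put
$$\ell_J(X)=\|X_J\|^2/\sigma_{\min}^2(X_{J^c}).$$

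The variable $N$ is standard normal. Scalar functions act on vectors entrywise. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

## III. Data Model

Theorems 1 and 4 hold for arbitrary data. The others use the Gaussian model
$$y=X\beta_0+u,\qquad x_i\sim\mathcal N(0,I_p),\qquad u_i\sim\mathcal N(0,\sigma^2),\tag{G}$$
with all $x_i$ and $u_i$ independent. We choose the unit of $y$ so that $\|\beta_0\|^2+\sigma^2=1$. Put
$$R=\|\beta_0\|,\qquad \theta=\beta_0/R,\qquad R_J=\|\beta_{0,J}\|,\qquad m_J^*=\frac2\pi\,\frac{R_J^2n^2}{p}.$$
The support of $\beta_0$ is $\mathcal A$. The parameters may depend on $n$ unless stated otherwise.

## IV. The Estimators

### A. Definition

Let $\rho_0,\rho_1$ be bisquare functions with maximum 1 and cutoffs $c_0,c_1$, and let $0<\delta\le1/2$. The M-scale and τ-scale of $r\in\mathbb R^n$ are given by
$$s_n(r)=\inf\Big\{s>0:\frac1n\sum_i\rho_0(r_i/s)\le\delta\Big\},\qquad \tau_n^2(r)=\frac{s_n^2(r)}n\sum_i\rho_1\Big(\frac{r_i}{s_n(r)}\Big),$$
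with $\tau_n=0$ when $s_n=0$. Given a pilot $\tilde\beta$ and $\lambda,\gamma>0$, the adaptive τ-Lasso $\hat\beta$ is a global minimizer of
$$\tau_n^2(y-X\beta)+\lambda\sum_jw_j|\beta_j|,\qquad w_j=|\tilde\beta_j|^{-\gamma}.\tag{1}$$
As in [1], $\hat\beta_j=0$ when $\tilde\beta_j=0$. Unit weights give the τ-Lasso. Comparing $\hat\beta$ with the zero vector shows that
$$|\hat\beta_j|\le\tau_n^2(y)\,|\tilde\beta_j|^\gamma/\lambda.\tag{2}$$

### B. Choice of pilot estimator

An estimator $T$ is *equivariant* if $T(y,XO^T)=O\,T(y,X)$ for every orthogonal $O$. All estimators are assumed measurable.

The *S-Bridge* pilot is a global minimizer of
$$s_n^2(y-X\beta)+\mu\|\beta\|_q^q,\qquad 1<q\le2,\quad\mu>0.$$
The case $q=2$ is the S-Ridge. Its solutions have the form $X^T\alpha$, where $\alpha$ minimizes a function of $(y,K)$. It is therefore equivariant when ties are broken using $(y,K)$. This remains true when $\mu$ is chosen by cross-validation, and when the scale is replaced by any other loss.

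For a bounded function $\psi$, the *filtered pilot* is
$$T^\psi=\frac1n\sum_i\omega_i\psi(y_i)x_i.$$
Here $\omega\in[0,1]^n$ maximizes $\sum_i\omega_i$ subject to $\sum_i\omega_ix_ix_i^T\preceq(\sqrt p+2\sqrt n)^2I$, and we take the maximizer of least norm. This semidefinite program depends on $X$ only through $K$, so $T^\psi$ is equivariant.

### C. The erasure number

The number of outliers needed to erase the variables in $J$ is
$$e_J(T;Z)=\min\Big\{m:\inf_{Z'\in\mathcal Z_m}\|T_J(Z')\|=0\Big\}.$$
For $J=\mathcal A$, and with an exact zero required, $e_J/n$ is the casewise criterion of [8].

## V. Limits for Equivariant Pilots

**Theorem 1.** Let $T$ be equivariant and let $X_{J^c}$ have rank $n$. Suppose that $1\le m\le n$ and
$$m\ge n\,\ell_J(X).$$
Then there is a matrix $X'$ that differs from $X$ in at most $m$ rows and satisfies
$$X'X'^T=XX^T,\qquad T_J(y,X')=0.$$
On $(y,X')$, the adaptive τ-Lasso with pilot $T$ has $\hat\beta_J=0$ for all $\lambda$, $\gamma$ and $\delta$.

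*Proof:* See Section S.I.

*Remark 1:* Suppose the rows are $\mathcal N(0,\Sigma)$, $|J|=o(n)$ and $p/n\to\infty$. By (S1) below,
$$\ell_J\le(1+o_P(1))\,\frac{\|\Sigma_{JJ}\|}{\lambda_{\min}(\Sigma)}\,\frac np.$$
When the eigenvalue ratio is bounded, $O(1+n^2/p)$ outliers therefore erase the whole active set. The estimation error is then at least $\|\beta_0\|$, even without noise. No diagnostic based on the responses and the distances between observations can detect the change.

**Theorem 2.** Assume (G), $p/n\to\infty$ and $1\le|J|=o(nR_J^2)$. Fix $\eta\in(0,1)$.

(a) For every sequence of equivariant estimators, the conclusion of Theorem 1 holds w.h.p. with $m=\lceil(1+\eta)m_J^*\rceil$.

(b) W.h.p., for all $m$ and all $Z'\in\mathcal Z_m$,
$$\big\|T^{\rm sign}_J(Z')-\sqrt{2/\pi}\,\beta_{0,J}\big\|\le(1+\eta)\frac{\sqrt{mp}}n+\eta R_J.\tag{3}$$
Moreover, $e_J(T^{\rm sign};Z)>(1-\eta)m_J^*$ w.h.p.

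*Proof:* See Section S.II.

*Remark 2:* When $m_J^*\to\infty$, the largest fraction of outliers that an equivariant pilot can withstand is asymptotically $(2/\pi)R_J^2\,n/p$. One pilot attains this for each such $J$, without knowing $J$, $m$ or $\sigma$.

We now drop equivariance and treat all directions $\theta$ as equally likely. Put $\operatorname{corr}(T)=\theta^TT/\|T\|$, with value 0 if $T=0$. Let $\psi_c(x)=\max(-c,\min(x,c))$. For $0<t<\sqrt{2/\pi}$, define $c=c(t)$ by
$$\mathbb E(|N|-c)_+=t,$$
and put $c(t)=0$ for $t\ge\sqrt{2/\pi}$. Finally, let $\kappa(t)=(\mathbb E\,\psi_{c(t)}^2(N))^{1/2}$.

**Theorem 3.** Assume (G), $p/n\to\infty$, $R^2n^2/p\to\infty$ and $\sqrt{mp}/(Rn)\to t\in(0,\infty)$. Fix $\eta>0$.

(a) Let $\theta$ be uniform on the unit sphere and independent of $(X,u)$. There is a randomized contamination $Z'\in\mathcal Z_m$, not depending on the estimator, such that every sequence of estimators satisfies w.h.p.
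$$|\operatorname{corr}(T(Z'))|\le(\kappa(t)+\eta)\,R\sqrt{n/p}.$$

(b) If $t<\sqrt{2/\pi}$, then for every $\theta$, w.h.p.,
$$\inf_{Z'\in\mathcal Z_m}\operatorname{corr}\big(T^{\psi_{c(t)}}(Z')\big)\ge(\kappa(t)-\eta)\,R\sqrt{n/p}.$$

*Proof:* See Section S.III.

*Remark 3:* The function $\kappa$ falls from 1 to 0 as $m$ rises to $(2/\pi)R^2n^2/p$. Over this range the optimal score function moves from the identity to the sign, up to scaling. The construction in (a) commutes with rotations. For equivariant estimators the bound therefore holds at every fixed $\theta$, including sparse ones.

## VI. Robustness of Penalized Pilots

### A. S-Ridge and S-Bridge

The contamination in Theorem 1 is computed from the data. For the S-Ridge, a gross error in one column is enough.

Keep $n-m$ observations $(y^\circ,X^\circ)$, where $1\le m\le n/2$. Replace the others by $m$ copies of a point $(y_0,x_0)$. The $j$th coordinate of $x_0$ is $L$, and all other entries of the point are arbitrary and fixed. Call this dataset $Z_L$.

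**Theorem 4.** Suppose that $m>(n-m)\,\ell_{\{j\}}(X^\circ)$. There is a finite $C$, independent of $L$ and $\mu$, such that every S-Ridge estimate computed from $Z_L$ satisfies
$$|\tilde\beta_j|\le C/|L|\qquad\text{for all }|L|\ge C\text{ and all }\mu>0.\tag{4}$$
Hence, by (2), $\hat\beta_j\to0$ as $|L|\to\infty$ for each $\lambda>0$.

*Proof:* See Section S.IV.

*Remark 4:* For $m=1$, the point can be an original observation with one cell overwritten. Take $n=100$ and $p=20{,}000$ under (G). By (S1), the hypothesis holds for $m=1$ with probability above $0.97$, whatever the strength of variable $j$.

*Remark 5:* Standardizing the columns, as is done in [1], destroys exact equivariance. Theorem 4 is deterministic, so it also applies to a standardized design, provided the centering and scaling constants do not depend on $L$ for large $|L|$. The quantity $\ell_{\{j\}}$ is then computed after standardization.

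**Theorem 5.** Assume (G). Fix $q\in(1,2]$, and put $q^*=q/(q-1)$ and $\vartheta=n^{q^*/2}/p$.

(a) There is a constant $C_q$ with the following property. If $C_qn\vartheta\le m\le n/2$ and the replaced rows are chosen in advance, then w.h.p. (4) holds for the S-Bridge.

(b) Suppose that $\beta_{0,j}\ne0$ is fixed and $\vartheta\le1$. There are constants $C_0,b_0>0$ such that, with $\mu=C_0\vartheta^{1-q}$, w.h.p. every S-Bridge estimate on every $Z'\in\mathcal Z_m$ with $m\le b_0n\vartheta$ has $|\tilde\beta_j|\ge b_0\vartheta$.

*Proof:* See Section S.V.

*Remark 6:* When $\vartheta\to0$, the best tuned S-Bridge has erasure number of order $\max(1,n^{1+q^*/2}/p)$. For every $q>1$, a single cell defeats it at some polynomial dimension.

### B. The second stage

**Theorem 6.** Assume (G), with $\sigma>0$ and the nonzero coefficients of $\beta_0$ fixed. Let $\lambda\to0$ and $\lambda\sqrt{n/\log p}\to\infty$. For each $\varepsilon\in(0,\delta)$ there is a constant $B$, depending only on $\varepsilon,\delta,\rho_0,\rho_1$, with the following property. If $\min_{j\in\mathcal A}|\beta_{0,j}|\ge2B\sigma$, then w.h.p.
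$$\sup_{Z'\in\mathcal Z_m}\|\hat\beta(Z')-\beta_0\|\le B\sigma$$
in each of these cases:

(a) the pilot is the τ-Lasso with the same $\lambda$, and $m\le\varepsilon n$;

(b) the pilot is $T^{\rm sign}$, $p/n\to\infty$, and $m\le(1-\eta)\min_{j\in\mathcal A}m^*_{\{j\}}$ for a fixed $\eta>0$.

*Proof:* See Section S.VI.

*Remark 7:* In both cases every relevant variable is retained. Part (b) and Theorem 2(a) give the exact threshold at which the adaptive τ-Lasso with the best equivariant pilot can lose a strong variable. Part (a) uses a standard argument. We include it to show that the loss is caused by the pilot.

## VII. Conclusion

A non-sparse pilot is meant to protect relevant variables, but in high dimensions it exposes them. Equivariant pilots tolerate a fraction of outliers that is asymptotically $(2/\pi)R_J^2n/p$ at best. Bridge pilots tolerate a fraction of order $n^{q^*/2}/p$. For strong variables, the τ-Lasso pilot tolerates any fixed fraction below $\delta$.

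The sharp constants are proved for independent Gaussian predictors with $p/n\to\infty$. For the S-Ridge itself we have determined only the order of the threshold. Flooring the pilot coefficients at a small $\epsilon$, as suggested in [1], leaves $|\hat\beta_j|\le\tau_n^2(y)\epsilon^\gamma/\lambda$ on the erased variables. Our bounds do not rule out a remedy based on a large floor or on an elastic-net pilot.

# Supplemental Material

We use the following bounds throughout [15]. For an $n\times k$ standard Gaussian matrix $W$ and $z>0$, each of
$$\|W\|\le\sqrt k+\sqrt n+z,\qquad \sigma_{\min}(W)\ge\sqrt k-\sqrt n-z\tag{S1}$$
holds with probability at least $1-e^{-z^2/2}$. Under (G) we write $\xi=X\theta$.

## S.I. Proof of Theorem 1

We first show that giving up the fit on a few rows pays for giving up the columns in $J$. We then realize this exchange by a reflection. Put $W=X_{J^c}$ and $\sigma_0=\sigma_{\min}(W)$.

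### A. Step 1: Exchanging columns for rows

**Lemma 1.** Let $\beta\in\mathbb R^p$ and $a=(WW^T)^{-1}X\beta$. For every set $S$ of rows there is a vector $b$ such that $b_J=0$, $x_i^Tb=x_i^T\beta$ for $i\notin S$, and
$$\|b\|^2\le\|\beta\|^2-\|\beta-X^Ta\|^2+\|X_J^Ta\|^2-\sigma_0^2\|a_S\|^2.$$

*Proof:* Since $a^TX\beta=\|W^Ta\|^2$, expanding $\|\beta-X^Ta\|^2$ gives
$$\|W^Ta\|^2=\|\beta\|^2-\|\beta-X^Ta\|^2+\|X_J^Ta\|^2.$$
Let $b_{J^c}$ be the orthogonal projection of $W^Ta$ onto the span of the rows of $W$ outside $S$. Because $WW^Ta=X\beta$, the fitted values outside $S$ are as required. The part removed by the projection equals $W^Ta'$ for some $a'$ with $a'_S=a_S$. Its norm is at least $\sigma_0\|a_S\|$, and Pythagoras' theorem finishes the proof. ∎

### B. Step 2: A reflection

**Lemma 2.** Let $T$ be equivariant, and define $a$ as in Lemma 1 with $\beta=T(Z)$. Suppose $S$ is nonempty and
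$$\|X_J^Ta\|\le\sigma_0\|a_S\|.\tag{S2}$$
Then some $X'$ agrees with $X$ outside the rows in $S$, has Gram matrix $K$, and satisfies $T_J(y,X')=0$.

*Proof:* Lemma 1 gives $b$ with $\|b\|\le\|\beta\|$. There are at most $n-1<|J^c|$ rows outside $S$. Hence some nonzero vector supported on $J^c$ is orthogonal to all of them. By adding a multiple of it to $b$, we may assume $\|b\|=\|\beta\|$.

Let $O$ be the reflection with normal $\beta-b$, or the identity if $b=\beta$. Then $O\beta=b$, and $Ox_i=x_i$ for $i\notin S$. The matrix $X'=XO^T$ has Gram matrix $K$, and $T(y,X')=b$ by equivariance. ∎

To prove the theorem, let $S$ index the $m$ largest entries of $a$ in absolute value. Then
$$\sigma_0^2\|a_S\|^2\ge\frac mn\,\sigma_0^2\|a\|^2\ge\|X_J\|^2\|a\|^2,$$
which gives (S2). ∎

## S.II. Proof of Theorem 2

Step 1 shows that $K$ adds almost nothing to what $y$ reveals about $\xi$. Step 2 uses this to verify (S2). Step 3 analyzes the filtered pilot.

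### A. Step 1: The information in the Gram matrix

**Lemma 3.** Assume (G), $p/n\to\infty$ and $nR^2\to\infty$. Let $\alpha\in\mathbb R^n$ be conditionally independent of $\xi$ given $(K,y)$. Then
$$\alpha^T\xi=R\,\alpha^Ty+o_P(R\sqrt n)\,\|\alpha\|.$$

*Proof:* Write $X=K^{1/2}U$. The matrix $U$ is uniform among matrices with orthonormal rows and is independent of $K$. Thus $U\theta$ is distributed as the first $n$ coordinates of a uniform unit vector in $\mathbb R^p$. By [16], for $n\le p-4$ the total variation distance between the law of $\sqrt p\,U\theta$ and $\mathcal N(0,I_n)$ is at most $2(n+3)/(p-n-3)$, which tends to zero.

It therefore suffices to prove the claim when $\xi$ given $K$ is $\mathcal N(0,\Gamma)$ with $\Gamma=K/p$, when $y=R\xi+u$, and when $\alpha$ is drawn from the same conditional law given $(K,y)$.

In that model, $\xi$ given $(K,y,\alpha)$ is Gaussian. Its covariance is at most $\Gamma$, and its mean is $\Lambda y$ with $\Lambda=R\Gamma(R^2\Gamma+\sigma^2I)^{-1}$. We have $R^2+\sigma^2=1$, and $\|\Gamma-I\|=o_P(1)$ by (S1). Hence $\|\Lambda-RI\|=o_P(R)$. It follows that
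$$\alpha^T\xi-R\alpha^Ty=o_P(R)\|y\|\|\alpha\|+O_P(1)\|\alpha\|.$$
Both terms are $o_P(R\sqrt n)\|\alpha\|$. ∎

### B. Step 2: Part (a)

The orthogonal map that fixes the row span of $X$ and negates its complement leaves $X$ unchanged, so it fixes $T$. Hence $T=X^T\alpha$ with $\alpha=K^{-1}XT$. Matrices with the same Gram matrix differ by an orthogonal map, and $XT$ is invariant under such maps. Thus $\alpha$ is a function of $(K,y)$.

Write $T=(\alpha^T\xi)\theta+T^\perp$, where $T^\perp$ is orthogonal to $\theta$. Orthogonal maps that fix $\theta$ preserve the law of $Z$ and do not change $(K,y)$. Given $(K,y)$, the vector $T^\perp$ is therefore spherically symmetric in $\theta^\perp$, and
$$\mathbb E\big[\|T_J^\perp\|^2\mid K,y\big]\le\frac{|J|\,\alpha^TK\alpha}{p-1}.$$
So $\|T_J^\perp\|=O_P(\sqrt{|J|})\|\alpha\|=o_P(R_J\sqrt n)\|\alpha\|$. Since $\|\theta_J\|=R_J/R$, Lemma 3 gives
$$\|X_J^T\alpha\|=\|T_J\|\le R_J\big(|\alpha^Ty|+o_P(\sqrt n)\|\alpha\|\big).$$

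Let $m=\lceil(1+\eta)m_J^*\rceil$, which is $o(n)$. Let $S$ index the $m$ largest entries of $\alpha$ in absolute value. Each entry outside $S$ is at most $\|\alpha_S\|/\sqrt m$ in absolute value. Consequently,
$$|\alpha^Ty|\le\|\alpha_S\|\big(\|y\|_1/\sqrt m+\|y\|\big),\qquad\|\alpha\|\le\sqrt{n/m}\,\|\alpha_S\|.$$
Now $\|y\|_1/n\to\sqrt{2/\pi}$ in probability, and $\|y\|=o_P(n/\sqrt m)$. Therefore
$$\|X_J^T\alpha\|\le(1+o_P(1))\sqrt{\frac{p\,m_J^*}m}\,\|\alpha_S\|\le\frac{1+o_P(1)}{\sqrt{1+\eta}}\sqrt p\,\|\alpha_S\|.\tag{S3}$$

The vector of Lemma 2 is $a=\alpha+(WW^T)^{-1}X_JX_J^T\alpha$. With $\ell=\ell_J(X)$, this gives
$$\|X_J^Ta\|\le(1+\ell)\|X_J^T\alpha\|,\qquad\sigma_0\|a-\alpha\|\le\sqrt\ell\,\|X_J^T\alpha\|.$$
So (S2) holds as soon as $(1+\sqrt\ell+\ell)\|X_J^T\alpha\|\le\sigma_0\|\alpha_S\|$. By (S1), $\ell=o_P(1)$ and $\sigma_0=(1+o_P(1))\sqrt p$. The condition thus holds w.h.p. by (S3), and Lemma 2 proves (a).

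### C. Step 3: Part (b)

**Lemma 4.** Suppose that $\|X\|\le\sqrt p+2\sqrt n$. For every $m$ and every $Z'\in\mathcal Z_m$,
$$nT^\psi(Z')=X^T\psi(y)-X^Td+f,$$
where $\|d\|\le\|\psi\|_\infty\sqrt{2m}$ and $\|f\|\le\|\psi\|_\infty\sqrt m\,(\sqrt p+2\sqrt n)$.

*Proof:* Let $D$ be the set of altered rows. The indicator of $D^c$ is a feasible weight vector for $Z'$, so $\sum_i(1-\omega_i)\le m$. Put $d_i=\psi(y_i)$ for $i\in D$ and $d_i=(1-\omega_i)\psi(y_i)$ otherwise. The bound on $d$ follows.

Put $f=\sum_{i\in D}\omega_i\psi(y_i')x_i'$. The matrix with rows $\sqrt{\omega_i}\,x_i'^T$ has norm at most $\sqrt p+2\sqrt n$. Its transpose maps the vector with entries $\sqrt{\omega_i}\,\psi(y_i')\mathbf 1\{i\in D\}$ to $f$. This gives the bound on $f$. ∎

W.h.p. the hypothesis of Lemma 4 holds and $\|X_J\|\le2\sqrt n$. A variance calculation gives
$$n^{-1}X_J^T\operatorname{sign}(y)=\sqrt{2/\pi}\,\beta_{0,J}+O_P(\sqrt{|J|/n}),$$
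and the error is $o_P(R_J)$. Also, for all $m$ at once,
$$\|X_J^Td\|+\|f\|\le\sqrt m\,(\sqrt p+5\sqrt n).$$
This proves (3). For $m\le(1-\eta)m_J^*$ we have $\sqrt{mp}/n\le\sqrt{1-\eta}\sqrt{2/\pi}\,R_J$. Applying (3) with a sufficiently small constant in place of $\eta$ bounds $\|T_J^{\rm sign}(Z')\|$ below by a positive multiple of $R_J$. ∎

## S.III. Proof of Theorem 3

The contamination reflects a random signed sum of rows onto the direction opposite to $\theta$. We define it, show that the data do not reveal which rows were moved, and compute its effect. Part (b) then follows from Lemma 4.

### A. Step 1: The contamination

Let $c=c(t)$. Truncate the function $x-\psi_c(x)$ at a high level and multiply it by a constant slightly below 1. This gives a bounded odd function $g$ with $xg(x)\ge0$ and
$$0<t':=\mathbb E|g(N)|<t,\qquad\big(\mathbb E(N-g(N))^2\big)^{1/2}\le\kappa(t)+\eta/2.$$
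Put $m'=t'^2R^2n^2/p$. Then $m'\to\infty$ and $m'=o(R^2n)$.

Given the data, put each $i$ in $S$ independently with probability
$$\pi_i=\frac{m'|g(y_i)|}{nt'}=O(m'/n).$$
Then $|S|=(1+o_P(1))m'$, so $1\le|S|\le m$ w.h.p. When $|S|>m$ the data are left unchanged. That event has vanishing probability, so we analyze the construction without this restriction. When $S$ is empty, put $X'=X$.

Let $P$ be the projection onto the span of the rows outside $S$, and let $Q=I-P$. Put $\zeta_i=\operatorname{sign}(y_i)\mathbf 1\{i\in S\}$ and
$$z=\frac{QX^T\zeta}{\|QX^T\zeta\|}.$$
Let $O$ be the reflection that exchanges $z$ and $-Q\theta/\|Q\theta\|$, and set $X'=XO^T$ and $Z'=(y,X')$. The normal of $O$ lies in the range of $Q$, so only rows in $S$ change.

### B. Step 2: The moved rows are hidden

For a fixed orthogonal $V$, the map $(X,\theta)\mapsto(XV^T,V\theta)$ preserves the joint law of $(X,\theta,y,S)$. It leaves $(K,\xi,y,S)$ unchanged and sends $X'$ to $X'V^T$. Given $(K,\xi,y,S)$, the matrix $X'$ is therefore uniform on the set of matrices with Gram matrix $K$. In particular, $X'$ is conditionally independent of $(\xi,S)$ given $(K,y)$.

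Normalize $T=T(Z')$ to have norm 1 or 0, and put $\alpha=K^{-1}X'T$. Then $\alpha$ is also conditionally independent of $(\xi,S)$ given $(K,y)$. Since $X'^T\alpha$ is the projection of $T$ onto the row span of $X'$,
$$\|\alpha\|\le1/\sigma_{\min}(X)=(1+o_P(1))/\sqrt p.\tag{S4}$$

### C. Step 3: Part (a)

We have $O\theta=P\theta-\|Q\theta\|z$, which lies in the row span of $X$. Hence $\theta$ lies in the row span of $X'$, and
$$\theta^TT=\alpha^TX'\theta,\qquad X'\theta=\xi-XQ\theta-\|Q\theta\|Xz.$$
The last two vectors are supported on $S$. Moreover, $\|P\theta\|\le\|\xi\|/\sigma_{\min}(X)=O_P(\sqrt{n/p})$. It follows that
$$\|XQ\theta\|\le\|\xi\|+\|X\|\|P\theta\|=O_P(\sqrt n),\qquad\|Q\theta\|=1-O_P(n/p).$$

The matrix $H=X_{[S]}QX_{[S]}^T$ is a Schur complement of $K$, so its eigenvalues lie between the extreme eigenvalues of $K$. By (S1), $\|H-pI\|=O_P(\sqrt{np})$. Since $X_{[S]}z=H\zeta_S/(\zeta_S^TH\zeta_S)^{1/2}$, we obtain
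$$X'\theta=\xi-\sqrt{p/|S|}\,\zeta+v,$$
where $v$ is supported on $S$ and $\|v\|=O_P(\sqrt n)$.

Given $(K,y,\alpha)$, the indices still enter $S$ independently with probabilities $\pi_i$. Taking conditional means and variances gives
$$\|\alpha_S\|=O_P(\sqrt{m'/n})\|\alpha\|,\qquad\alpha^T\zeta=\frac{m'}{nt'}\,\alpha^Tg(y)+O_P(\sqrt{m'/n})\|\alpha\|.$$
The first relation gives $\alpha^Tv=O_P(\sqrt{m'})\|\alpha\|=o_P(R\sqrt n)\|\alpha\|$. For the second, note that $\sqrt{pm'}/(nt')=R$ and $\sqrt{p/n}=o(R\sqrt n)$. Thus
$$\sqrt{p/|S|}\,\alpha^T\zeta=R\,\alpha^Tg(y)+o_P(R\sqrt n)\|\alpha\|.$$
The law of $(K,\xi,y)$ does not depend on $\theta$, so Lemma 3 applies to $\alpha^T\xi$. Altogether,
$$\theta^TT=R\,\alpha^T(y-g(y))+o_P(R\sqrt n)\|\alpha\|.$$
The Cauchy–Schwarz inequality, the law of large numbers and (S4) prove (a).

### D. Step 4: Part (b)

Write $\kappa=\kappa(t)$. We have $\mathbb E[N\psi_c(N)]=\kappa^2+ct$, and so $\xi^T\psi_c(y)=nR(\kappa^2+ct)+O_P(\sqrt n)$. By Lemma 4, uniformly over $Z'\in\mathcal Z_m$,
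$$n\,\theta^TT^{\psi_c}(Z')\ge\xi^T\psi_c(y)-c\sqrt{2m}\,\|\xi\|-c\sqrt m(\sqrt p+2\sqrt n)=nR(\kappa^2-o_P(1)).$$
Since $m=o(n)$, the same lemma gives
$$n\|T^{\psi_c}(Z')\|\le(\sqrt p+2\sqrt n)\big(\|\psi_c(y)\|+3c\sqrt m\big)=(\kappa+o_P(1))\sqrt{np}.$$
Dividing the two bounds proves (b). ∎

## S.IV. Proof of Theorem 4

We show that the following property implies (4) for any $q$, and then verify it for $q=2$.

**(E)** There is $\epsilon_0>0$ such that for every $\beta$ there is a vector $b$ with $b_j=0$ and $\|b\|_q\le(1-\epsilon_0)\|\beta\|_q$, for which $X^\circ b$ and $X^\circ\beta$ differ in at most $m$ entries.

Let $W$ be $X^\circ$ without column $j$. It has full row rank. Constants $C$ may depend on the data, but not on $L$ or $\mu$.

### A. Step 1: Property (E) implies (4)

Choose $d$ with $X^\circ d=0$ and $d_j=1$. Then $x_0^Td=L+O(1)$. For large $|L|$ and any $b$ with $b_j=0$, put
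$$b^+=b+\frac{y_0-x_0^Tb}{x_0^Td}\,d.$$
This vector fits the $m$ outliers exactly. It satisfies $X^\circ b^+=X^\circ b$ and $\|b^+-b\|_q\le C(1+\|b\|_q)/|L|$.

Take first a fixed $b$ with $b_j=0$ and $X^\circ b=y^\circ$. All residuals of $b^+$ vanish, so optimality gives $\|\tilde\beta\|_q\le\|b^+\|_q\le C$. Comparison with the zero vector shows that the residual scale $\tilde s$ of $\tilde\beta$ is also at most $C$.

If $|y_0-x_0^T\tilde\beta|\le c_0\tilde s$, these two bounds give $|L\tilde\beta_j|\le C$, as required.

Otherwise, for all $s$ slightly above $\tilde s$, each outlier contributes 1 to $\sum_i\rho_0(r_i/s)$ at $\tilde\beta$, and this sum is at most $n\delta$. Apply (E) to $\tilde\beta$ and pass to $b^+$. The contribution of the outliers falls by $m$. At most $m$ other residuals change, and each raises the sum by at most 1. The residual scale of $b^+$ is therefore at most $\tilde s$. Optimality now forces
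$$\|\tilde\beta\|_q\le\|b^+\|_q\le(1-\epsilon_0)\|\tilde\beta\|_q+C/|L|,$$
and (4) follows in this case too.

### B. Step 2: Property (E) for $q=2$

Apply Lemma 1 to $X^\circ$ and $J=\{j\}$, with $S$ indexing the $m$ largest entries of $a$ in absolute value. This gives
$$\|b\|^2\le\|\beta\|^2-\|\beta-X^{\circ T}a\|^2-\Big(\frac{m\,\sigma_{\min}^2(W)}{n-m}-\|X_j^\circ\|^2\Big)\|a\|^2.$$
The bracket is positive by hypothesis. Since $\|\beta\|\le\|\beta-X^{\circ T}a\|+\|X^\circ\|\|a\|$, the two subtracted terms add up to at least a fixed positive multiple of $\|\beta\|^2$. This is (E). ∎

## S.V. Proof of Theorem 5

Write $\nu=q^*\ge2$. For (a) we verify (E) by duality. For (b) we show that a small $\tilde\beta_j$ could be increased at a profit.

### A. Part (a)

The hypothesis forces $p\ge2C_qn$. Let $W_k$ denote the columns of $W$. The slabs $\{x:|a^Tx|<1/10\}$ with $\|a\|=1$ have Gaussian measure below $0.08$ and form a class of VC dimension $O(n)$. By the VC law of large numbers [17] and the bounded differences inequality, their empirical frequencies among the columns are w.h.p. uniformly within $C\sqrt{n/p}$ of their probabilities, with $C$ an absolute constant.

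So for large $C_q$, w.h.p. every such slab contains at most a quarter of the columns, and $\|X_j^\circ\|\le2\sqrt n$. We work on this event, on which $W$ has full row rank.

Put $\Phi(a)=\|W^Ta\|_\nu^\nu/\nu$. Fix $\beta$ and let $f=X^\circ\beta$. By convex duality,
$$V_S:=\min\big\{\|b\|_q^q/q:(Wb)_i=f_i\text{ for }i\notin S\big\}=\max_{a':\,a'_S=0}\big\{f^Ta'-\Phi(a')\big\}.$$
Let $a$ be the maximizer for $S=\emptyset$. Then $f=\nabla\Phi(a)$ and $V_\emptyset=(\nu-1)\Phi(a)$. Young's inequality gives
$$\|\beta\|_q^q/q\ge a^TX^\circ\beta-\|X^{\circ T}a\|_\nu^\nu/\nu\ge V_\emptyset-(2\sqrt n)^\nu\|a\|^\nu.\tag{S5}$$
Let $S$ index the $m$ largest entries of $a$ in absolute value. Then $V_S=V_\emptyset-\Delta$, where
$$\Delta=\min_{a':\,a'_S=0}\big\{\Phi(a')-\Phi(a)-\nabla\Phi(a)^T(a'-a)\big\}.$$

For real $x$ and $h$,
$$\frac{|x+h|^\nu-|x|^\nu}\nu-|x|^{\nu-2}xh=(\nu-1)h^2\int_0^1(1-t)|x+th|^{\nu-2}dt\ge2^{-\nu}|x|^{\nu-2}h^2.$$
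Indeed, the set of $t\ge0$ with $|x+th|<|x|/2$ is empty or has the form $(t_0,3t_0)$. It carries at most $1/4$ of the total weight $\int_0^1(1-t)\,dt=1/2$, leaving weight at least $1/4$.

Apply this with $x=W_k^Ta$ and $h=W_k^T(a'-a)$. For at least half of the columns, both $|x|\ge\|a\|/10$ and $|h|\ge\|a'-a\|/10$. Also, $\|a'-a\|^2\ge\|a_S\|^2\ge(m/n)\|a\|^2$. Hence
$$\Delta\ge b_q\,\frac{pm}n\,\|a\|^\nu$$
for a constant $b_q>0$.

Since $pm/n\ge C_qn^{\nu/2}$, a large $C_q$ makes the last term of (S5) at most $\Delta/2$. So $V_S\le\|\beta\|_q^q/q-\Delta/2$. Finally, $V_S\le V_\emptyset\le C\|a\|^\nu$, so $\Delta/2\ge\epsilon_1V_S$ for some $\epsilon_1>0$ that does not depend on $\beta$. Thus $(1+\epsilon_1)V_S\le\|\beta\|_q^q/q$, which is (E). Step 1 of Section S.IV proves (a).

### B. Part (b)

By symmetry, assume $\beta_{0,j}>0$. Let
$$F(\beta,s)=\frac1n\sum_i\rho_0\big((y_i-x_i^T\beta)/s\big),$$
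and let $F'$ be the same average over $Z'$. Then $|F-F'|\le m/n$.

Choose $s_1,s_2>0$ with $\mathbb E\rho_0(N/s_2)<\delta<\mathbb E\rho_0(N/(2s_1))$. We have
$$\mathbb E[x_{ij}\rho_0'(y_i/s)]=\beta_{0,j}\,\mathbb E[N\rho_0'(N/s)]>0.$$
The functions $\rho_0$ and $\rho_0'$ are Lipschitz, and $x\rho_0'(x)$ is bounded. Apply the law of large numbers at $\beta=0$, uniformly in $s\in[s_1,s_2]$, and then the Cauchy–Schwarz inequality. This gives constants $\epsilon,a_1,a_2>0$ such that w.h.p., whenever $\|X\beta\|\le\epsilon\sqrt n$ and $s\in[s_1,s_2]$,
$$F(\beta,s_2)\le\delta-\epsilon,\qquad F(\beta,2s_1)\ge\delta+\epsilon,\qquad\partial_{\beta_j}F\le-a_1,\qquad|\partial_sF|\le a_2.$$

Chevet's inequality [17] bounds the expected $\ell_q\to\ell_2$ norm of $X$ by $C(\sqrt n+p^{1/\nu})$, with $C$ depending only on $q$. Here $\sqrt n\le p^{1/\nu}$. By Gaussian concentration, w.h.p. $\|X\beta\|\le Cp^{1/\nu}\|\beta\|_q$ for all $\beta$, and $\|X_j\|\le2\sqrt n$.

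Let $m/n<\epsilon$. Then $s_n(y')\le s_2$, so $\mu\|\tilde\beta\|_q^q\le s_2^2$. For large $C_0$ this yields
$$\|X\tilde\beta\|\le C(s_2^2/C_0)^{1/q}\sqrt n\le\epsilon\sqrt n/2.$$
The residual scale $\tilde s$ of $\tilde\beta$ on $Z'$ therefore lies in $[2s_1,s_2]$.

Let $h=b_1\vartheta$ with $b_1>0$ small, and let $\beta$ be $\tilde\beta$ with its $j$th entry increased by $h$. Put $s=\tilde s-a_1h/(2a_2)$. For small $b_1$, the segment from $(\tilde\beta,\tilde s)$ to $(\beta,s)$ stays in the region above. If $m/n\le a_1h/4$, then
$$F'(\beta,s)\le\delta+2m/n-a_1h/2\le\delta.$$
So the squared scale falls by at least $s_1a_1h/a_2$.

If $|\tilde\beta_j|\le h$, the penalty rises by at most $\mu(2h)^q=2^qC_0b_1^{q-1}h$. For small $b_1$ this contradicts optimality. Part (b) follows with $b_0=\min(b_1,a_1b_1/4,\epsilon/2)$. ∎

## S.VI. Proof of Theorem 6

We prove a bound that is uniform over the weights in (1), and then check the weights produced by each pilot.

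### A. Step 1: A bound for general weights

**Lemma 5.** Under the assumptions of Theorem 6, there is $B=B(\varepsilon,\delta,\rho_0,\rho_1)$ with the following property. Fix $0<w_-\le w_+<\infty$. W.h.p., for all $Z'\in\mathcal Z_{\lfloor\varepsilon n\rfloor}$ and all weights with $\min_jw_j\ge w_-$ and $\max_{j\in\mathcal A}w_j\le w_+$, every minimizer of (1) is within $B\sigma$ of $\beta_0$.

*Proof:* If $s_n(r)>0$, at least a fraction $\delta/2$ of the terms $\rho_0(r_i/s_n)$ are at least $\delta/2$. Hence $c_*s_n^2\le\tau_n^2\le s_n^2$ for some $c_*=c_*(\delta,\rho_0,\rho_1)>0$.

The function $G(t)=\mathbb E\rho_0(tN)$ increases from 0 to 1. Choose $t_1,t_2>0$ with $G(t_1)<\delta-\varepsilon$ and $G(t_2)>\delta+\varepsilon$. W.h.p., the M-scale at $\beta_0$ is at most $\sigma/t_1$ on every $Z'$. Since $\lambda\to0$, the minimum of (1) is then at most $2\sigma^2/t_1^2$.

A minimizer $\beta_0+h$ therefore has $\|h\|_1\le C/\lambda$, and its M-scale is at most $\bar s=\sqrt{2/c_*}\,\sigma/t_1$. On the clean sample this implies
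$$\frac1n\sum_i\rho_0\big((u_i-x_i^Th)/\bar s\big)\le\delta+\varepsilon.$$
For fixed $h$, the left side has mean $G(\sqrt{\sigma^2+\|h\|^2}/\bar s)$. By symmetrization and the contraction principle [17], its deviation from this mean, uniformly over $\|h\|_1\le C/\lambda$, is
$$O_P\big(n^{-1/2}+\lambda^{-1}\sqrt{(\log p)/n}\big)=o_P(1).$$
So w.h.p. $\|h\|\le t_2\bar s$, and we take $B=t_2\sqrt{2/c_*}/t_1$. ∎

### B. Step 2: The two pilots

For (a), Lemma 5 with unit weights gives $\|\tilde\beta-\beta_0\|\le B\sigma$. Thus $|\tilde\beta_j|\ge B\sigma$ on $\mathcal A$, and $\|\tilde\beta\|_\infty\le1+B\sigma$. The adaptive weights satisfy the hypotheses of Lemma 5, and a second application proves (a).

For (b), inequality (3) with $J=\{j\}$ bounds $|T_j^{\rm sign}(Z')|$ below by a positive constant for each $j\in\mathcal A$. The conditions on $\lambda$ imply $\log p=o(n)$, so w.h.p. every column of $X$ has norm at most $2\sqrt n$. Since $\sqrt{mp}\le n$, Lemma 4 then bounds $\|T^{\rm sign}(Z')\|_\infty$ by a constant. Finally, $m=o(n)$, so Lemma 5 applies and proves (b). ∎
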